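\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[ruled,noline]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\vspace{1ex}}

\def\real{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\title{A Levenberg-Marquardt Algorithm with Optimal Dimension-Free Complexity for Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\begin{abstract}
Levenberg-Marquardt methods solve nonlinear least squares problems using residuals and Jacobians
only. Bergou, Diouane and Kungurtsev gave such a method with a worst-case complexity bound of
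$\tilde{\mathcal O}(\epsilon^{-2})$. In smooth inverse problems with a Gaussian prior, the part of the
Hessian that these methods neglect is bounded and Lipschitz continuous in the trace norm. We introduce a
Levenberg-Marquardt method that, under this hypothesis, brings the gradient norm below $\epsilon$ in
$\mathcal O(\epsilon^{-3/2})$ evaluations if the Hessian of the objective is Lipschitz continuous, and in
$\mathcal O(\epsilon^{-13/9})$ evaluations if its third derivative is too. With the Schatten $p$-norm in
place of the trace norm, the exponents are $(7p+2)/(4p+2)$ and $(10p+3)/(6p+3)$. The bounds do not depend
on the dimension, and the method needs no problem constants. We prove that no deterministic method can
improve any of these exponents.
\end{abstract}
}

\section{Introduction}\label{sec:intro}

This paper is about the number of residual and Jacobian evaluations needed to find an approximate
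stationary point of a nonlinear least squares problem, whatever the size of the residual. Our motivation
comes from discretized inverse problems and data assimilation~\cite{Stuart}. There, each evaluation is
expensive, second derivatives are seldom available, and the number $n$ of unknowns grows as the mesh is
refined. A useful complexity bound should therefore be independent of $n$.

The Hessian of a least squares objective is the sum of the Gauss-Newton matrix and a term $S$ that involves
second derivatives of the residuals. The Levenberg-Marquardt (LM) method~\cite{Levenberg,Marquardt} replaces
$S$ by a multiple of the identity. Bounds of order $\epsilon^{-2}$ on the number of LM iterations needed to
reach a gradient norm below $\epsilon$ appear in~\cite{UY,ZF}. Bergou, Diouane and Kungurtsev~\cite{BDK}
obtained such a bound, with an extra logarithm, for a method that also converges fast locally. Their
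Theorem~3.1 is our starting point. Later work includes oracle complexity bounds for generalized LM
methods~\cite{MOT} and lower bounds for methods of Gauss-Newton type~\cite{YG}.

For general objectives with a Lipschitz gradient, the exponent $2$ is optimal~\cite{CDHS1}, so progress
requires further hypotheses. Accelerated gradient methods reach the exponent $7/4$ when the Hessian is
Lipschitz, and $5/3$ when the third derivative is~\cite{CUPG,LiLin,XJC}. Zhou~\cite{Zhou} showed that both
are optimal in high dimension. Cubic regularization reaches $3/2$ by using exact Hessians~\cite{NP}.
Gradient-only methods can do as well or better if a dependence on $n$ is accepted. The bound
$n^{1/3}\epsilon^{-3/2}$ is proved in~\cite{ABSZ,MP}, and~\cite{MP} reduces the factor $n^{1/3}$ when a
sparsity pattern is known. Cutting planes give $\tilde{\mathcal O}(n\epsilon^{-4/3})$ for Lipschitz third
derivatives~\cite{Hinder}. The closest dimension-free result is due to Liu, Zhao, Xu, Yue and
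Fang~\cite{Liu}. For Lipschitz Hessians that are bounded in the Schatten $p$-norm, they find approximate
second-order stationary points with $\tilde{\mathcal O}(\epsilon^{-(7p+3)/(4p+2)})$ gradients.

We use a further property of inverse problems. The prior covariance makes $S$ bounded in a Schatten norm,
and it also makes $S$ \emph{Lipschitz continuous} in that norm (Example~\ref{ex:da}). Curvature that has
been learned at one point then stays useful for a long time. When the derivatives of the objective up to order
$\ell\in\{2,3\}$ are Lipschitz continuous, we prove that the deterministic evaluation complexity of this
class is $\Theta(\epsilon^{-\theta(\ell,p)})$, where
\begin{equation}\label{eq:theta}
\theta(\ell,p):=1+\frac{(\ell+1)p}{\ell(2p+1)},\qquad\mbox{that is,}\qquad
\theta(2,p)=\frac{7p+2}{4p+2},\quad \theta(3,p)=\frac{10p+3}{6p+3}.
\end{equation}
Gaussian priors correspond to $p=1$, which gives $3/2$ and $13/9$. The first is the exponent of cubic
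regularization, and the second is smaller. We know of no earlier dimension-free bounds of these orders
that use only first derivatives and allow $S$ to be dense and of full rank. One algorithm attains all the
bounds, and it needs $\mathcal O(\epsilon^{-2})$ evaluations when only a Lipschitz gradient and a bounded
Jacobian are assumed. Table~\ref{table:lit} compares the results.

\begin{table}[!ht]
\centering
\caption{Evaluation bounds for methods that use first derivatives only. Logarithmic factors are omitted;
the last column has none.}
\label{table:lit}
\small
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & \cite{BDK} & \cite{CUPG,LiLin} & \cite{ABSZ,MP,Hinder} & \cite{Liu} & \textbf{This work}\\ \hline
Trace-norm hypothesis & None & None & None & Bounded & Bounded, Lipschitz\\ \hline
Lipschitz Hessian & $\epsilon^{-2}$ & $\epsilon^{-7/4}$ & $n^{1/3}\epsilon^{-3/2}$ & $\epsilon^{-5/3}$ & $\epsilon^{-3/2}$\\ \hline
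Lipschitz third derivative too & $\epsilon^{-2}$ & $\epsilon^{-5/3}$ & $n\,\epsilon^{-4/3}$ & $\epsilon^{-5/3}$ & $\epsilon^{-13/9}$\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:alg} describes the algorithm and the origin of its ingredients. The upper bounds are proved
in Section~\ref{sec:wcc}, and the matching lower bounds in Section~\ref{sec:lower}.
Section~\ref{sec:conclusion} lists what remains open.

\section{A Levenberg-Marquardt Algorithm with a Secant Correction}\label{sec:alg}

Let $F:\real^n\to\real^m$ be twice continuously differentiable, with Jacobian $J$. The problem is
\[
\min_{x\in\real^n}\; f(x):=\frac12\|F(x)\|^2,
\]
and we write
\[
\nabla^2f(x)=J(x)^\top J(x)+S(x),\qquad S(x):=\sum_{i=1}^mF_i(x)\nabla^2F_i(x).
\]
An \emph{evaluation} is the computation of $F$ and $J$ at one point. The symbol $\|\cdot\|$ stands for the
Euclidean norm and the induced operator norms. For a matrix, $\|\cdot\|_p$ is the Schatten $p$-norm, that is,
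the $l_p$-norm of the singular values; $\|\cdot\|_1$ is the trace norm. The letter $C$ denotes absolute
constants that may change from line to line.

The algorithm takes LM steps on functions $h=f+q$, where $q$ is a sum of Tikhonov terms
$\frac\mu2\|\cdot-c\|^2$. At a \emph{base point} $y$, the subproblem is
\begin{equation}\label{eq:sub}
\min_{\|s\|\le\Delta}\; m(s):=\frac12\|F(y)+J(y)s\|^2+\frac12s^\top Bs+q(y+s)+\frac\gamma2\|s\|^2 .
\end{equation}
The symmetric matrix $B$ approximates $S$, as in structured secant methods~\cite{DGW}. The subproblem may be
solved inexactly, in the following sense.

\begin{assumption}\label{ass:step}
For every computed step $s$, one has $\|s\|\le\Delta$, and there is $\lambda\ge0$ such that
$\lambda(\Delta-\|s\|)=0$ and $\|\nabla m(s)+\lambda s\|\le\frac\gamma4\|s\|$.
\end{assumption}

Every KKT point of~\eqref{eq:sub} qualifies. We measure the quality of the model by
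\[
e(y,s):=\nabla f(y+s)-\nabla f(y)-\big(J(y)^\top J(y)+B\big)s .
\]
Each solve of~\eqref{eq:sub} is an \emph{iteration}. It is \emph{successful} if
$\|e(y,s)\|\le\frac\gamma4\|s\|$. Since $\nabla h(y+s)+\gamma s=\nabla m(s)+e(y,s)$, a successful iteration
satisfies
\begin{equation}\label{eq:prox}
\|\nabla h(y+s)+(\gamma+\lambda)s\|\le\frac\gamma2\|s\|.
\end{equation}
At an unsuccessful iteration we have $s\ne0$. Let the one or two columns $u_i$ of $U$ be an orthonormal basis
of $\mathrm{span}\{s,e(y,s)\}$, with $u_1=s/\|s\|$. Let $R$ have the columns $e(y,\|s\|u_i)/\|s\|$. Forming
$R$ costs at most one more evaluation. We then replace $B$ by
\begin{equation}\label{eq:update}
B^+:=B+X+X^\top,\qquad X:=\big(I-\tfrac12UU^\top\big)RU^\top .
\end{equation}
This is a block Powell-symmetric-Broyden update~\cite{Powell,GR}. What matters is the choice of the block:
including the error direction makes the update reduce the error in the trace norm (Lemma~\ref{lem:update}).

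Algorithm~\ref{alg:LM} groups the iterations into \emph{sweeps} and the sweeps into \emph{phases}. A sweep
explores a ball of radius $\mathcal O(\delta)$ around the current point $x$, with $\mathcal O(k)$ successful
iterations. A phase tries one pair $(\delta,k)$. All variables are shared between the procedures.

\begin{algorithm}[!ht]
\DontPrintSemicolon
\caption{\bf A Levenberg-Marquardt algorithm with a secant correction.}
\label{alg:LM}
\begin{minipage}{0.95\linewidth}
\begin{description}
\item[Initialization] \ \\
Choose $x_0$, $\epsilon>0$ and $\delta_0>0$. Set $x=x_0$, $\delta=\delta_0$ and $k=2$.

\item[Repeat (one phase)] \
\begin{enumerate}
\item Set $B=0$, \ $\alpha=\dfrac{\epsilon}{5\delta}$, \ $\gamma=\dfrac{\alpha k^2}{2}$, \
$\Delta=\dfrac{9\delta}{k}$ \ and \ $T=1+\dfrac{f(x_0)}{\alpha\delta^2}$.
\item Run \textsc{Sweep} repeatedly, keeping $B$, until a sweep fails or the phase has had more than $kT$
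unsuccessful iterations. In the second case, abandon the sweep at once.
\item In the first case, halve $\delta$ and set $k=2$. In the second case, double $k$.
\end{enumerate}

\item[Procedure \textmd{\textsc{Sweep}}] \
\begin{enumerate}
\item Set $z=x$, $h=f+\frac\alpha2\|\cdot-x\|^2$, $\mathcal Z=\{x\}$ and $\mathcal W=\emptyset$.
\item For $\beta=\frac1k,\frac2k,\frac4k,\dots,\frac12$ (one \emph{stage} each): set $\mu=2\gamma\beta^2$ and
$c=v=z$, add $\frac\mu2\|\cdot-c\|^2$ to $h$, and repeat $3/\beta$ times
\[
y=\frac{z+\beta v}{1+\beta},\qquad w=\textsc{Step}(y),\qquad
v\leftarrow(1-\beta)v+\beta\Big(w-\frac{\nabla h(w)}{\mu}\Big).
\]
\item Call \textsc{Step}$(z)$.
\end{enumerate}

\item[Procedure \textmd{\textsc{Step}$(y)$}] \
\begin{enumerate}
\item[(a)] Compute $s$ from~\eqref{eq:sub}. While the iteration is unsuccessful, apply~\eqref{eq:update} and
recompute $s$. Then set $w=y+s$ and add $w$ to $\mathcal W$.
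\item[(b)] If $\|\nabla f(w)\|<\epsilon$, stop the algorithm and output $w$.\\
If $f(w)\le f(x)-\alpha\delta^2$, set $x=w$ and end the sweep.
\item[(c)] If $h(w)\le h(z)$, set $z=w$ and add $w$ to $\mathcal Z$.
\item[(d)] If some pair $(u,w')\in\mathcal Z\times\mathcal W$ satisfies
\[
f(u)<f(w')+\nabla f(w')^\top(u-w')-\tfrac\alpha2\|u-w'\|^2,
\]
end the sweep as follows. Take one such pair, let $d=(w'-u)/\|w'-u\|$, and let $x'$ minimize $f$ among
$u\pm24\delta d$ and $u\pm48\delta d$. If $f(x')\le f(x)-\alpha\delta^2$, set $x=x'$. Otherwise the sweep
\emph{fails}.
\item[(e)] Return $w$.
\end{enumerate}
\end{description}
\end{minipage}
\end{algorithm}

The design of a sweep combines known ideas. A stage is an accelerated inexact proximal method in the
spirit of~\cite{MS}. The accumulation of Tikhonov terms is taken from~\cite{AZ,LOZ}. Line~(d) is a version of
the ``convex until proven guilty'' test of~\cite{CUPG}. Updating a curvature model at rejected proximal steps
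goes back to~\cite{JJM,JM}. The new part is the trace-norm analysis of~\eqref{eq:update}, which removes the
dimension from the count of rejected steps.

The search for a pair in line~(d) uses stored values only. Each iteration therefore costs at most six
evaluations, and it suffices to count iterations.

\section{Worst-Case Iteration Complexity}\label{sec:wcc}

We bound the number of iterations performed before Algorithm~\ref{alg:LM} outputs a point $w$ with
$\|\nabla f(w)\|<\epsilon$. Assumption~\ref{ass:step} is in force throughout this section. Let $\Omega$ be the
set of points within distance $50\delta_0$ of the level set $\{x:f(x)\le f(x_0)\}$.

\begin{assumption}\label{ass:f}
For some $\ell\in\{1,2,3\}$ and each $j=1,\dots,\ell$, the derivative $\nabla^jf$ exists and is Lipschitz
continuous on $\Omega$ in the operator norm, with constant $L_j>0$.
\end{assumption}

\begin{assumption}\label{ass:J}
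One has $\|J(x)\|\le\kappa_J$ for all $x\in\Omega$.
\end{assumption}

For $\ell=1$ these are the hypotheses of~\cite[Section~3]{BDK}, except that we need the Lipschitz condition
on a neighborhood of the level set. The faster rates rest on the next assumption.

\begin{assumption}\label{ass:S}
There are $p\in[1,\infty[$ and $K,M>0$ such that, for all $x,y\in\Omega$,
\[
\|S(x)\|_p\le K\qquad\mbox{and}\qquad\|S(x)-S(y)\|_p\le M\|x-y\|.
\]
\end{assumption}

No spectral decay is required of $J^\top J$, which dominates the identity in the first example below.

\begin{example}\label{ex:da}
Consider data assimilation with background $u_b$, prior covariance $\Sigma$, observation operator $H$ and
data $y$. In the usual variable $x$, defined by $u=u_b+\Sigma^{1/2}x$, the residual is $F(x)=(x,\,H(u)-y)$.
This is the form of~\cite[Example~4.1]{BDK}. Here
\[
S(x)=\Sigma^{1/2}S_H(u)\Sigma^{1/2},\qquad S_H(u):=\sum_i(H_i(u)-y_i)\nabla^2H_i(u).
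\]
Suppose that, in the operator norm and on the image of $\Omega$, the map $S_H$ is bounded by $K_H$ and is
$M_H$-Lipschitz. By H\"older's inequality, Assumption~\ref{ass:S} holds with $K=\|\Sigma\|_pK_H$ and
$M=\|\Sigma\|_p\|\Sigma\|^{1/2}M_H$. A Gaussian measure on a Hilbert space has a covariance of finite
trace~\cite{Stuart}. For its Galerkin discretizations, $\|\Sigma\|_1$ is thus bounded independently of the
mesh, and one may take $p=1$.
\end{example}

\begin{example}
Let $F_i(x)=m^{-1/2}\varphi_i(a_i^\top x)$ with $\|a_i\|\le1$. Then
$S(x)=\frac1m\sum_i(\varphi_i\varphi_i'')(a_i^\top x)\,a_ia_i^\top$. If the functions $\varphi_i\varphi_i''$ are
bounded by $K$ and are $M$-Lipschitz, then Assumption~\ref{ass:S} holds with $p=1$.
\end{example}

Our first lemma describes a sweep. It uses none of Assumptions~\ref{ass:f}--\ref{ass:S}.

\begin{lemma}\label{lem:sweep}
A sweep makes at most $6k$ calls to \textsc{Step}. Unless it is abandoned, it ends in line (b) or (d) of one
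of them. Every call starts with $\|y-z\|\le\Delta/6$. Every $u\in\mathcal Z$ satisfies $f(u)\le f(x)$ and
$\|u-x\|\le\delta$, where $x$ is the starting point of the sweep.
\end{lemma}

\begin{proof}
The number of calls is at most $1+3(k+k/2+\dots+2)\le6k$. The value $h(z)$ starts at $f(x)$ and never
increases, because each new Tikhonov term is centered at $z$. The first stage has $\mu=\alpha$ and $c=x$, so
$h\ge f+\alpha\|\cdot-x\|^2$ in every call. By line~(b), each $u\in\mathcal Z$ has $f(u)>f(x)-\alpha\delta^2$.
These facts give the claims on $\mathcal Z$.

As long as the sweep has not ended, line~(d) has found no pair. Hence, for the function $h$ and the parameter
$\mu$ of any stage,
\begin{equation}\label{eq:convex}
h(u)\ge h(w)+\nabla h(w)^\top(u-w)+\frac\mu2\|u-w\|^2\qquad\mbox{for all }(u,w)\in\mathcal Z\times\mathcal W .
\end{equation}

We prove $\|y-z\|\le\Delta/6$ by induction on the calls. It is trivial for the first call of a stage and for
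the last call of the sweep, where $y=z$. Consider a call that starts with this bound and reaches line~(e), and
put $g=\nabla h(w)$. Suppose that $\lambda>0$. Then $\|s\|=\Delta$, and~\eqref{eq:prox} gives
$-g^\top s\ge(\frac\gamma2+\lambda)\Delta^2$ and $\|g\|\le3(\frac\gamma2+\lambda)\Delta$. With $z$ taken at the
start of the call, \eqref{eq:convex} yields
\[
f(x)-f(w)\ge h(z)-h(w)\ge g^\top(z-y)-g^\top s\ge\frac{\gamma\Delta^2}{4}\ge\alpha\delta^2 ,
\]
so the sweep would have ended in line~(b). Thus $\lambda=0$, and squaring~\eqref{eq:prox} gives
\begin{equation}\label{eq:gs}
g^\top s\le-\frac{\|g\|^2}{2\gamma}.
\end{equation}

Within a stage, define $\mathcal E(u):=h(z)-h(u)+\frac\mu2\|v-u\|^2$. A superscript $+$ marks values after the
call and the update of $v$. Let $u$ be any point for which~\eqref{eq:convex} holds with this $w$. Applying
\eqref{eq:convex} at $z$ and at $u$, and using the convexity of $\|\cdot\|^2$, we get
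\begin{align*}
h(z^+)&\le h(w)\le(1-\beta)h(z)+\beta h(u)+g^\top\big(w-(1-\beta)z-\beta u\big)-\frac{\beta\mu}2\|w-u\|^2,\\
\frac\mu2\|v^+-u\|^2&\le\frac{(1-\beta)\mu}2\|v-u\|^2+\frac{\beta\mu}2\|w-u\|^2
-\beta g^\top\big((1-\beta)v+\beta w-u\big)+\frac{\|g\|^2}{4\gamma}.
\end{align*}
The terms that are linear in $g$ add up to $(1-\beta^2)g^\top(w-y)$. By~\eqref{eq:gs} and $\beta\le\frac12$,
\begin{equation}\label{eq:contract}
\mathcal E^+(u)\le(1-\beta)\mathcal E(u).
\end{equation}
Line~(d) checks all pairs. So, while the sweep has not ended, \eqref{eq:contract} holds for all past calls of
the stages and all $u$ in the current set $\mathcal Z$. At the start of a stage,
\begin{equation}\label{eq:start}
\mathcal E(u)=h^-(c)-h^-(u)\le f(x)-f(u)\le\alpha\delta^2\qquad(u\in\mathcal Z),
\end{equation}
where $h^-$ is $h$ without its latest Tikhonov term. Taking for $u$ the current point $z$, we obtain
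$\frac\mu2\|v-z\|^2\le\alpha\delta^2$. The next base point of the stage thus satisfies
$\|y-z\|\le\beta\|v-z\|\le\sqrt2\,\delta/k\le\Delta/6$. This completes the induction.

Finally, suppose that the last call also reaches line~(e). Let $u$ be the point it returns and
$g=\nabla h(u)$. Number the stages $i=0,\dots,I$, so that $k=2^{I+1}$, and denote their data by $h_i$, $c_i$
and $\mu_i=4^i\alpha$. Let $h_{-1}=f+\frac\alpha2\|\cdot-x\|^2$, let $c_{I+1}$ be the last base point, and put
$G_i:=h_{i-1}(c_i)-h_{i-1}(u)$. By~\eqref{eq:convex} and~\eqref{eq:gs}, $G_{I+1}\ge\|g\|^2/(2\gamma)$. In
particular $u\in\mathcal Z$. For $i\le I$ we then have $h_i(u)\le h_I(u)\le h_i(c_i)$, which means that
$G_i\ge\frac{\mu_i}2\|u-c_i\|^2$. Since $(1-\beta)^{3/\beta}\le1/16$, relations~\eqref{eq:contract}
and~\eqref{eq:start} give $G_{i+1}\le G_i/16$ and $G_0\le\alpha\delta^2$. Therefore
\[
\mu_i\|u-c_i\|\le\sqrt{2\mu_iG_i}\le2^{-i}\sqrt2\,\alpha\delta,\qquad
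\|g\|\le\sqrt{2\gamma k^{-4}\alpha\delta^2}\le\frac{\alpha\delta}2 .
\]
As $\nabla f(u)=g-\alpha(u-x)-\sum_i\mu_i(u-c_i)$, we find
$\|\nabla f(u)\|\le(\frac32+2\sqrt2)\alpha\delta<\epsilon$. The algorithm would have stopped in line~(b), a
contradiction.
\end{proof}

We record some consequences. Since $\Delta\le4.5\,\delta$, base points lie within $1.75\,\delta$ of $x$, trial
points within $6.25\,\delta$, and the four points of line~(d) within $49\delta$. All these balls are contained
in $\Omega$. Each sweep of a phase, except the last, lowers $f(x)$ by at least $\alpha\delta^2$. So a phase has
at most $T$ sweeps and at most $6kT+kT+1\le8kT$ iterations. Consecutive base points of a sweep are at most
$7\Delta/6$ apart, and the last one is within $51\delta$ of the start of the next sweep. Hence
\begin{equation}\label{eq:path}
\mbox{the path through the base points of a phase has length at most }120\,\delta T .
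\end{equation}

Next we show that $\delta$ cannot become too small. Define
\[
\bar\delta:=\frac1{18}\Big(\frac{\epsilon}{L_\ell}\Big)^{1/\ell}.
\]

\begin{lemma}\label{lem:nofail}
Under Assumption~\ref{ass:f}, no sweep with $\delta\le\bar\delta$ fails.
\end{lemma}

\begin{proof}
Suppose that line~(d) finds a pair $(u,w')$. Put $\rho=24\delta$ and $\varphi(t)=f(u+td)-f(u)$. Since
$\|w'-u\|\le8\delta$, Taylor's theorem gives $\xi\in[0,\rho/3]$ with $\varphi''(\xi)<-\alpha$. As
$f(u)\le f(x)$, it suffices to show that $\varphi\le-\alpha\delta^2$ at one of the points $\pm\rho$, $\pm2\rho$.

If $\ell=1$, then $\alpha\ge L_1$, so no such $\xi$ exists. If $\ell=2$, then $64L_2\delta\le\alpha$. Hence
$\varphi''\le-\alpha/2$ on $[-\rho,\rho]$, and $\varphi(\rho)+\varphi(-\rho)\le-\alpha\rho^2/2\le-2\alpha\delta^2$.

If $\ell=3$, then $L_3\rho^2\le\alpha$. Let $a_1t+a_2t^2+a_3t^3$ be the Taylor polynomial of $\varphi$ at $0$.
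It differs from $\varphi$ by at most $\frac23L_3\rho^4$ on $[-2\rho,2\rho]$. Suppose that all four values of
$\varphi$ exceed $-\alpha\delta^2$, and let $\eta=\alpha\delta^2+\frac23L_3\rho^4$. Then
\[
|a_1\rho+a_3\rho^3|\le a_2\rho^2+\eta,\qquad|2a_1\rho+8a_3\rho^3|\le4a_2\rho^2+\eta .
\]
Eliminating $a_1$ gives $2|a_3|\rho\le2a_2+\eta/\rho^2$. Consequently
\[
\varphi''(\xi)\ge2a_2-2|a_3|\rho-\frac{L_3\rho^2}{18}\ge-\frac{\alpha}{576}-\frac{13}{18}L_3\rho^2>-\alpha,
\]
a contradiction.
\end{proof}

It remains to count the unsuccessful iterations. The next lemma shows that each of them moves $B$ closer, in
the trace norm, to \emph{every} symmetric matrix that is near $S(y)$ in the operator norm.

\begin{lemma}\label{lem:update}
Let Assumption~\ref{ass:f} hold with $\ell\ge2$, and suppose that $L_2\Delta\le\gamma/40$. At an unsuccessful
iteration with base point $y$, every symmetric matrix $\tilde S$ with $\|\tilde S-S(y)\|\le\gamma/80$ satisfies
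\[
\|\tilde S-B^+\|_1\le\|\tilde S-B\|_1-\frac\gamma8 .
\]
\end{lemma}

\begin{proof}
Put $E=\tilde S-B$, $Q=UU^\top$, $P=I-Q$ and $\eta=\gamma/40$. By Taylor's theorem, $R=EU+N$, where each column
of $N$ has norm at most $L_2\Delta/2+\gamma/80\le\eta$. Substituting in~\eqref{eq:update} gives
\[
\tilde S-B^+=PEP-X_N-X_N^\top,\qquad X_N:=(I-\tfrac12Q)NU^\top,\qquad\|X_N\|_1\le\|N\|_1\le2\eta .
\]
The block diagonal matrix $PEP+QEQ$ is the average of $E$ and $(P-Q)E(P-Q)$, and $P-Q$ is orthogonal. Hence
$\|PEP\|_1+\|QEQ\|_1\le\|E\|_1$. Both $u_1$ and $e(y,s)$ lie in the range of $Q$, so
\[
\|QEQ\|_1\ge\|QEu_1\|\ge\frac{\|e(y,s)\|}{\|s\|}-\eta\ge\frac\gamma4-\eta .
\]
Altogether, $\|\tilde S-B^+\|_1\le\|E\|_1-\frac\gamma4+5\eta=\|E\|_1-\frac\gamma8$.
\end{proof}

We apply this lemma to a low-rank approximation of $S(y)$ that varies slowly with $y$.

\begin{proposition}\label{prop:unsucc}
Let Assumptions~\ref{ass:f} and~\ref{ass:S} hold with $\ell\ge2$. In a phase with $L_2\Delta\le\gamma/40$, the
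number of unsuccessful iterations is at most
\[
r+\frac{CM\delta T}{\gamma}\,r^{1-1/p},\qquad\mbox{where }r:=\Big(\frac{120K}{\gamma}\Big)^p .
\]
\end{proposition}

\begin{proof}
Let $\chi$ be the odd function with $\chi'(t)=2(1-|t|/2)_+-(1-|t|)_+$. Then $0\le\chi'\le1$, $|\chi|\le3/2$,
and $\chi(t)=t$ on $[-1,1]$. We use a standard Fourier argument (see~\cite{AP}). Each function $(1-|t|/a)_+$ is
the Fourier transform of a probability density, the Fej\'er kernel. So
$\chi(t)=\int\frac{\exp(\mathrm i\omega t)-1}{\mathrm i\omega}\,d\nu(\omega)$ for a signed measure $\nu$ of total
variation at most $3$. For symmetric $A$ and $A'$, Duhamel's formula gives
$\|\exp(\mathrm i\omega A)-\exp(\mathrm i\omega A')\|_p\le|\omega|\,\|A-A'\|_p$. It follows that
$\|\chi(A)-\chi(A')\|_p\le3\|A-A'\|_p$.

Let $\tau=\gamma/120$ and $\tilde S(y):=S(y)-\tau\chi(S(y)/\tau)$. Then $\|\tilde S(y)-S(y)\|\le\gamma/80$. Only
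the eigenvalues of $S(y)$ of modulus greater than $\tau$ contribute to $\tilde S(y)$, and their moduli do not
increase. Thus $\tilde S(y)$ has rank at most $r=(K/\tau)^p$, and $\|\tilde S(y)\|_1\le K^p\tau^{1-p}=r\tau$. By
H\"older's inequality,
\[
\|\tilde S(y)-\tilde S(y')\|_1\le(2r)^{1-1/p}\|\tilde S(y)-\tilde S(y')\|_p\le8Mr^{1-1/p}\|y-y'\| .
\]
Now follow the nonnegative quantity $\|\tilde S(y)-B\|_1$ through the phase, $y$ being the current base point.
It starts at no more than $r\tau$. By~\eqref{eq:path}, the moves of $y$ raise it by at most
$960M\delta Tr^{1-1/p}$ in total. By Lemma~\ref{lem:update}, each unsuccessful iteration lowers it by at least
$\gamma/8$. The bound follows.
\end{proof}

We can now state the main result. We write $f_0=f(x_0)$.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{ass:step} and~\ref{ass:f} hold, and let $\epsilon$ be so small that
$\epsilon\delta_0\le f_0$ and $\bar\delta\le\delta_0$. Let $j_\epsilon$ be the number of iterations after which
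Algorithm~\ref{alg:LM} outputs a point $w$ with $\|\nabla f(w)\|<\epsilon$.
\begin{enumerate}
\item[(i)] If $\ell\in\{2,3\}$ and Assumption~\ref{ass:S} holds, then
\begin{equation}\label{eq:main}
j_\epsilon\le\frac{Cf_0}{\epsilon}\left[\frac1{\bar\delta}+\Big(\frac{L_2}{\epsilon\bar\delta}\Big)^{\frac13}
+\Big(\frac{MK^{p-1}}{(\epsilon\bar\delta)^p}\Big)^{\frac1{2p+1}}\right]
+C\Big(\frac{Kf_0^2}{\epsilon^3\bar\delta}\Big)^{\frac p{2p+1}}
=\mathcal O\big(\epsilon^{-\theta(\ell,p)}\big).
\end{equation}
\item[(ii)] If Assumption~\ref{ass:J} holds, then
\[
j_\epsilon\le\frac{Cf_0}{\epsilon}\left[\frac1{\bar\delta}
+\Big(\frac{L_1+\kappa_J^2}{\epsilon\bar\delta}\Big)^{\frac12}\right],
\]
which is $\mathcal O(\epsilon^{-2})$, $\mathcal O(\epsilon^{-7/4})$ and $\mathcal O(\epsilon^{-5/3})$ for
$\ell=1,2,3$ respectively.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:nofail}, every phase has $\delta>\bar\delta/2$. Also $T\le6f_0/(\epsilon\delta)$ and
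$\gamma=k^2\epsilon/(10\delta)$. Fix $\delta$, and suppose that $\bar k\ge2$ is such that no phase with
$k\ge\bar k$ has more than $kT$ unsuccessful iterations. Then all phases with this $\delta$ have $k<2\bar k$.
Together they take at most $32\bar kT$ iterations.

(i) The condition $L_2\Delta\le\gamma/40$ reads $k^3\ge3600L_2\delta^2/\epsilon$. Put
$\kappa=1200K\delta/\epsilon$, so that $r=\kappa^pk^{-2p}$. Proposition~\ref{prop:unsucc} bounds the number of
unsuccessful iterations by $k^{-2p}(\kappa^p+CM\delta^2T\kappa^{p-1}/\epsilon)$. We may therefore take
\[
\bar k=2+C\Big(\frac{L_2\delta^2}{\epsilon}\Big)^{\frac13}
+C\Big(\frac{M\delta^2\kappa^{p-1}}{\epsilon}\Big)^{\frac1{2p+1}}+C\Big(\frac{\kappa^p}{T}\Big)^{\frac1{2p+1}} .
\]
Then $\bar kT$ is bounded by the four-term expression in~\eqref{eq:main}, with $\delta$ in place of
$\bar\delta$. Each term is proportional to $\delta^{-a}$ for some $a\in[\frac13,1]$. Summing these geometric
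series over the values $\delta=2^{-i}\delta_0>\bar\delta/2$ proves the inequality. As $\bar\delta$ is
proportional to $\epsilon^{1/\ell}$, the exponents of $1/\epsilon$ in the four terms are $1+1/\ell$,
$\theta(\ell,1)$, $\theta(\ell,p)$ and $\theta(\ell,p)-1/(2p+1)$. None exceeds $\theta(\ell,p)$.

(ii) While $B=0$, one has $\|e(y,s)\|\le(L_1+\kappa_J^2)\|s\|$. So a phase with $\gamma\ge4(L_1+\kappa_J^2)$ has
no unsuccessful iteration. We take $\bar k=2+(40(L_1+\kappa_J^2)\delta/\epsilon)^{1/2}$ and sum as before.
\end{proof}

Part~(i) is the new bound. Part~(ii) shows that the same algorithm attains the known exponents when
Assumption~\ref{ass:S} is not available. For $\ell=1$ it gives the order stated in~\cite[Theorem~3.1]{BDK},
without the logarithm and for a stopping test on the gradient alone.

\section{Optimality of the Complexity Bounds}\label{sec:lower}

We now show that the exponent $\theta(\ell,p)$ cannot be lowered. A \emph{deterministic method} chooses each
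evaluation point as an arbitrary function of the residuals and Jacobians seen so far. Its output counts as an
evaluation point. We use the zero-chain and resisting oracle technique of Carmon, Duchi, Hinder and
Sidford~\cite{CDHS1,CDHS2}. As in Zhou's construction~\cite{Zhou}, nonconvex coordinates are separated by stiff
quadratic links. The additional difficulty is Assumption~\ref{ass:S}. To meet it, we cut the chain into blocks
and use slowly varying gates to keep at most one block active at any point.

The notation of this section is independent of that of Algorithm~\ref{alg:LM}. Fix $\ell\in\{2,3\}$,
$p\in[1,\infty[$, and $\epsilon$ below a small absolute constant. Define
\[
W=\lceil\epsilon^{-1/\ell}\rceil,\qquad k=\Big\lfloor W^{\frac{(\ell-1)p-1}{2p+1}}\Big\rfloor,\qquad
N=kW+1,\qquad E=W^\ell .
\]
These integers satisfy
\begin{equation}\label{eq:param}
1\le k\le W,\qquad k^2\le W^{\ell-1},\qquad k^2N^{1/p}\le2W^{\ell-1}.
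\end{equation}

Index the coordinates of $\real^N$ by $0,\dots,kW$, with unit vectors $\mathbf e_i$, and let
$\mathcal H=\{0,k,2k,\dots,kW\}$. Put $m_i=1$ for $i\in\mathcal H$ and $m_i=1/k$ otherwise. Define the symmetric
tridiagonal matrix $A$ by
\[
z^\top Az=k\sum_{i=0}^{kW-1}\Big(\frac{z_{i+1}}{\sqrt{m_{i+1}}}-\frac{z_i}{\sqrt{m_i}}\Big)^2,
\qquad\mbox{so that}\quad0\preceq A\preceq4k^2I .
\]
The first lemma says that a force at one node of $\mathcal H$ is felt at the next one, uniformly in $k$.

\begin{lemma}\label{lem:green}
The matrix $G=(I+A)^{-1}$ has nonnegative entries. For $i\in\mathcal H$, one has
$\sum_{j\in\mathcal H}G_{ij}\le1$ and, if $i<kW$, $G_{i+k,i}\ge1/70$.
\end{lemma}

\begin{proof}
The matrix $I+A$ is positive definite with nonpositive off-diagonal entries, so its inverse is nonnegative.
The vector $(\sqrt{m_j})_j$ is fixed by $G$, which gives the bound on the sums.

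Let $u_j=G_{ji}/\sqrt{m_j}$ and $\sigma_j=\sum_{l>j}m_lu_l$. Multiply row $l$ of $(I+A)G\mathbf e_i=\mathbf e_i$
by $\sqrt{m_l}$. Summing over all $l$ gives $\sum_lm_lu_l=1$. Summing over $l>j$ gives
$\sigma_j=k(u_j-u_{j+1})$ for $i\le j<kW$. So $u_j$ and $\sigma_j$ are nonincreasing for $j\ge i$. For
$j\in\mathcal H$ with $i\le j<kW$, we have $\sigma_{j+k}\le\frac1k\sum_{l=j}^{j+k-1}\sigma_l\le u_j$. Hence
$\sigma_j\le2u_j+\sigma_{j+k}\le3u_j$, and the bound $\sigma_j\le3u_j$ is trivial for $j=kW$. The same argument
applies to the left of $i$, so $1\le7u_i$.

Now let $j=i+k$. For $i\le l<j$ we have $\sigma_l\le\frac{j-1-l}{k}u_i+4u_j$. Averaging over $l$ gives
$u_i-u_j\le\frac12u_i+4u_j$. Thus $u_j\ge u_i/10\ge1/70$.
\end{proof}

Fix a nondecreasing $C^\infty$ function $\Psi$ that equals $0$ on $]-\infty,0]$ and $1$ on $[1,\infty[$. With
$a=210$ and $\rho(s)=\Psi(s-1)+\Psi(-as)$, define
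\begin{align*}
P(t)&=a\int_0^t(1-\rho(s)^2)\,ds, & g_0(t)&=\sqrt a\int_0^t\rho(s)\,ds,\\
\Phi(t)&=\int_{-\infty}^t\Psi(2-|s|)\,ds, & \omega(t)&=\int_0^t\Psi(|s|)\Psi(2-|s|/W)\,ds,\\
\Lambda(t)&=\int_0^t\Psi(|s|)\Psi(4-s)\,ds, & \pi(z)&=\frac{z}{\|z\|}\int_0^{\|z\|}\Psi(2-s/W)\,ds .
\end{align*}
Then $-1\le P\le2a$, $P\ge a$ on $[1,\infty[$, $g_0'(0)=0$, and
\begin{equation}\label{eq:cancel}
P'+(g_0')^2=a .
\end{equation}
The map $\pi:\real^N\to\real^N$ is the identity for $\|z\|\le W$. Its derivatives satisfy
$\|D^i\pi\|\le CW^{1-i}$ for $0\le i\le4$.

One block is described by the functions
\[
\psi(z)=\frac12z^\top Az-az_0-\sum_{i\in\mathcal H}\int_0^{z_i}P(s)\,ds,\qquad
u(z,t)=\psi(\pi(z))-\Psi(z_{kW})\Phi(t)-\omega(t).
\]
Note that $\nabla\psi(z)=Az-\mathcal P(z)$, where $\mathcal P(z)=a\mathbf e_0+\sum_{i\in\mathcal H}P(z_i)\mathbf e_i$
has norm at most $C\sqrt W$.

The variables of the full chain are blocks $z^0,\dots,z^{E-1}\in\real^N$ and scalars $t_1,\dots,t_E$. We order
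their $E(N+1)$ coordinates as $z^0,t_1,z^1,t_2,\dots,z^{E-1},t_E$. The gate of block $j$ is
\[
\Gamma_j(t)=\Psi\Big(\frac{t_j}W-2\Big)\,\Psi\Big(1-2\sum_{i>j}\Psi\Big(\frac{t_i}W-1\Big)^6\Big),
\]
where the first factor is omitted for $j=0$. On the support of $\Gamma_j$, one has $t_i<2W$ for all $i>j$, and
$t_j\ge2W$ if $j\ge1$. So the gates have disjoint closed supports. For an absolute constant $b\ge1$, fixed in
Lemma~\ref{lem:grad}, let
\[
\phi(t,z)=-bW\sum_{j=1}^E\Lambda\Big(\frac{t_j}W\Big)+\sum_{j=0}^{E-1}\Gamma_j(t)^2\,u(z^j,t_{j+1}).
\]
Let $g(t,z)$ be the vector with components $\Gamma_j(t)\,g_0(\pi(z^j)_i)$, for $0\le j<E$ and $i\in\mathcal H$.
Its role is to move the rapidly varying part of $\nabla^2\phi$ into the Gauss-Newton matrix,
through~\eqref{eq:cancel}.

\begin{lemma}\label{lem:chain}
If all coordinates after the $l$-th vanish at a point, then the partial derivatives of $\phi$ and $g$ with
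respect to the coordinates after the $(l+1)$-th vanish there.
\end{lemma}

\begin{proof}
Take a coordinate that vanishes together with its predecessor and all its successors. If it is $t_j$, then the
gates are locally independent of it, and $\Lambda'(0)=\omega'(0)=\Psi(z^{j-1}_{kW})=0$. If it is $z^j_0$, then
$t_j=0$ and so $\Gamma_j=0$. If it is $z^j_i$ with $i\ge1$, then $D\pi(z^j)\mathbf e_i$ is a multiple of
$\mathbf e_i$, $(A\pi(z^j))_i=0$, and $P(0)=\Psi'(0)=g_0'(0)=0$. In each case the partial derivatives vanish.
\end{proof}

Next, the gradient stays large until the last coordinate has been reached.

\begin{lemma}\label{lem:grad}
For a suitable absolute constant $b$, the gradient of $\phi+\frac12\sum_j\|z^j\|^2$ has norm at least $1$ at
every point with $t_E=0$.
\end{lemma}

\begin{proof}
Suppose that the norm is less than $1$. The constants $C$ in this proof do not depend on $b$. Fix a block, and
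write $z=z^j$ and $\Gamma=\Gamma_j(t)$. The corresponding part of the gradient is
\[
\xi=z+\Gamma^2\Big[D\pi(z)^\top\big(A\pi(z)-\mathcal P(\pi(z))\big)-\eta\,\mathbf e_{kW}\Big],
\qquad\eta=\Psi'(z_{kW})\Phi(t_{j+1})\in[0,C].
\]
Both $\pi(z)$ and $D\pi(z)z$ are multiples of $z$ with factors in $[0,1]$. So
$z^\top\xi\ge\|z\|^2-C\sqrt W\|z\|$, and hence $\|z\|\le C\sqrt W<W$. Thus $\pi$ is the identity near $z$, and
\begin{equation}\label{eq:z}
z=(I+\Gamma^2A)^{-1}(\Gamma^2\mathcal Q+\xi),\qquad\mathcal Q:=\mathcal P(z)+\eta\,\mathbf e_{kW}.
\end{equation}
For $0\le\lambda\le4k^2$, one has $\Gamma^4\lambda(1+\Gamma^2\lambda)^{-2}\le1$ and
$\Gamma\lambda(1+\Gamma^2\lambda)^{-2}\le k$. Therefore $\Gamma z^\top Az\le2\|\mathcal Q\|^2+2k\le CW$. The other
terms of $u$ are at most $CW$ in modulus, because $\|z\|\le C\sqrt W$. We conclude that
\begin{equation}\label{eq:height}
\Gamma_j(t)\,|u(z^j,t_{j+1})|\le CW\qquad\mbox{for all }j .
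\end{equation}

Now let $j$ be the largest index with $t_j\ge W$, or $j=0$ if there is none. Then $j<E$. Suppose that $j\ge1$
and $t_j\le3W$, so that $\Lambda'(t_j/W)=1$. At most one gate is nonzero near the point, its partial derivatives
are at most $C/W$ in modulus, and $u$ is nonincreasing in its second argument. By~\eqref{eq:height},
$\partial\phi/\partial t_j\le-b+C$. Choosing $b=C+1$ gives a contradiction.

Hence $j=0$ or $t_j>3W$. Near the point, $\Gamma_j$ is then identically $1$ and the other gates vanish. For this
block, \eqref{eq:z} reads $z=G(\mathcal Q+\xi)$. The vector $\mathcal Q$ is supported on $\mathcal H$, its entries
are at least $-1$, and $\mathcal Q_0\ge a-1$. If $\mathcal Q_i\ge a-1$ for some $i\in\mathcal H$ with $i<kW$, then
Lemma~\ref{lem:green} gives $z_{i+k}\ge a/70-1-\|\xi\|\ge1$, and so $\mathcal Q_{i+k}\ge a$. By induction,
$z_{kW}\ge1$. It follows that
\[
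\frac{\partial\phi}{\partial t_{j+1}}=-b\Lambda'(t_{j+1}/W)-\omega'(t_{j+1})-\Phi'(t_{j+1}).
\]
The three derivatives on the right are nonnegative. They equal $1$ for $t_{j+1}\le-W$, for $1\le|t_{j+1}|\le W$,
and for $|t_{j+1}|\le1$, respectively. Since $t_{j+1}<W$, this partial derivative is at most $-1$, a
contradiction.
\end{proof}

We turn to the derivative bounds. A dot denotes the derivative along an arbitrary unit vector. We call a
matrix-valued function $X$ \emph{admissible} if $\|X\|_p\le CW^{\ell-1}$ and $\|\dot X\|_p\le CW^{\ell-2}$
everywhere. By~\eqref{eq:param}, a sufficient condition is
\begin{equation}\label{eq:adm}
\|X\|\le Ck^2,\qquad\|\dot X\|\le Ck^2/W,\qquad X\mbox{ and }\dot X\mbox{ have rank at most }CN .
\end{equation}

\begin{lemma}\label{lem:smooth}
One has $\phi\ge-CW^{\ell+1}$, $\|\nabla\phi\|\le C(\sqrt E+k^2W)$, and $\|\nabla^i\phi\|\le C(1+k^2W^{2-i})$ for
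$i=2,3,4$. Moreover, $Y:=\nabla^2\phi-Dg^\top Dg$ is admissible.
\end{lemma}

\begin{proof}
Near any point, at most one gate $\Gamma=\Gamma_j$ is nonzero. We first bound its derivatives in the variables
$s=t/W$. The function $v(s)=\Psi(s-1)^6$ has bounded derivatives, and it satisfies $|v'|+|v'''|\le Cv^{1/2}$ and
$|v''|\le Cv^{2/3}$. On the support of $\Gamma$ we have $\sum_{i>j}v(s_i)\le1$. So the gradient of this sum is
bounded, and its higher derivatives are diagonal tensors with bounded entries. Furthermore, for a unit vector $d$,
\[
\sum_{i>j}|v''(s_i)|\le CE^{1/3}\le CW,\qquad\sum_{i>j}|v'''(s_i)d_i|\le C .
\]
The Hessian of $\Gamma^2$ and its derivative along $d$ are combinations, with bounded coefficients, of
$\diag(v''(s_i))$, $\diag(v'''(s_i)d_i)$ and bounded matrices of bounded rank. Their operator norms are at most $C$
and their trace norms at most $CW$. Interpolating and returning to the variables $t$, we get
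\begin{equation}\label{eq:gate}
\|\nabla^i\Gamma\|\le CW^{-i}\ \ (i\le4),\qquad\|Y_\Gamma\|_p\le CN^{1/p}W^{-2},\qquad
\|\dot Y_\Gamma\|_p\le CN^{1/p}W^{-3},
\end{equation}
where $Y_\Gamma:=\nabla^2(\Gamma^2)$.

Next let $\varsigma(z)=\frac12\sum_{i\in\mathcal H}g_0(\pi(z)_i)^2$. On the range of $\pi$, one has
$\|\nabla^i\psi\|\le Ck^2W^{2-i}$ for $i\le2$ and $\|\nabla^i\psi\|\le C$ for $i=3,4$. Also $|g_0(t)|\le C|t|$, and
$g_0'$ and $(g_0^2)''$ are bounded. The chain rule gives
\begin{equation}\label{eq:block}
\|\nabla^iu\|\le C(1+k^2W^{2-i})\ \ (0\le i\le4),\qquad\|\nabla^i\varsigma\|\le CW^{2-i}\ \ (0\le i\le2).
\end{equation}
The bounds on $\phi$ follow from~\eqref{eq:param}, \eqref{eq:gate}, \eqref{eq:block}, the inequality
$\Lambda\le4$ and the Leibniz rule.

Let $I_{\mathcal H}$ be the coordinate projection onto $\mathcal H$. Using~\eqref{eq:cancel}, and extending
matrices by zero to the whole space, we find
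\[
Y=-\frac bW\diag\big(\Lambda''(t_i/W)\big)+\Gamma^2Y_0-\Gamma^2Y_1+uY_\Gamma+Z,
\]
where
\begin{align*}
Y_0&=D\pi^\top(A-aI_{\mathcal H})D\pi+\sum_i(\partial_i\psi)(\pi)\,\nabla^2\pi_i,\qquad
Y_1=\nabla^2\big[\Psi(z^j_{kW})\Phi(t_{j+1})+\omega(t_{j+1})\big],\\
Z&=\Gamma\,\nabla\Gamma(2\nabla u-\nabla\varsigma)^\top+\Gamma\,(2\nabla u-\nabla\varsigma)\nabla\Gamma^\top
-2\varsigma\,\nabla\Gamma\nabla\Gamma^\top .
\end{align*}
Each of the five terms is admissible. The first has trace norm at most $CE/W=CW^{\ell-1}$, and its derivative has
trace norm at most $C\sqrt E/W^2\le C$. The term $\Gamma^2Y_0$ occupies a fixed $N\times N$ block and
satisfies~\eqref{eq:adm}, because its derivative involves no third derivative of $\psi$. The term $\Gamma^2Y_1$
occupies a fixed $2\times2$ block and is bounded together with its derivative. The term $uY_\Gamma$ is admissible
by~\eqref{eq:param}, \eqref{eq:gate} and~\eqref{eq:block}. Finally, $Z$ and $\dot Z$ have bounded rank, and they
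satisfy~\eqref{eq:adm} by~\eqref{eq:gate} and~\eqref{eq:block}.
\end{proof}

It remains to turn the chain into a least squares problem.

\begin{theorem}\label{th:lower}
There are absolute constants $C_0,\epsilon_0>0$ with the following property. Let $\ell\in\{2,3\}$,
$p\in[1,\infty[$ and $0<\epsilon\le\epsilon_0$. For every deterministic method, there are $n$, $m$ and a
$C^\infty$ map $F:\real^n\to\real^m$ such that
\begin{enumerate}
\item[(i)] with $x_0=0$, Assumptions~\ref{ass:f}, \ref{ass:J} and~\ref{ass:S} hold on all of $\real^n$, and
$f(x_0)$, $L_1,\dots,L_\ell$, $\kappa_J$, $K$ and $M$ are at most $C_0$;
\item[(ii)] one has $\|\nabla f\|\ge\epsilon$ at each of the first $\frac12\epsilon^{-\theta(\ell,p)}$ points
evaluated by the method.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:smooth}, there is an absolute constant $C_1$ such that $F_1:=(2\phi+2C_1W^{\ell+1})^{1/2}$
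satisfies $F_1^2\ge W^{\ell+1}\ge\max\{E,k^2W^2\}$. We have $\nabla F_1=\nabla\phi/F_1$ and
$\nabla^2F_1=(\nabla^2\phi-\nabla F_1\nabla F_1^\top)/F_1$. Hence $\|\nabla F_1\|\le Ck$ and
$\|\nabla^2F_1\|\le Ck/W$. So $\nabla F_1\nabla F_1^\top$ satisfies~\eqref{eq:adm}.

Let $d=E(N+1)$ and $x=(x',x'')\in\real^{2d}\times\real^{2d}$. Given matrices $U$ and $V$ with orthonormal columns,
put $t=U^\top x'$ and $z=V^\top x''$, and define
\[
\hat F(x)=\big(F_1(t,z),\;x'',\;\cos g(t,z),\;\sin g(t,z)\big),
\]
where the cosine and sine act componentwise. The associated objective is
\[
\hat f(x)=\phi(t,z)+\tfrac12\|x''\|^2+C_1W^{\ell+1}+\tfrac12E(W+1).
\]
Since $\phi(0)=0$, we have $\hat f(0)\le CW^{\ell+1}$. By Lemma~\ref{lem:smooth} and~\eqref{eq:param},
$\|\nabla^i\hat f\|\le CW^{\ell+1-i}$ for $2\le i\le\ell+1$. The last two groups of residuals contribute
$Dg^\top Dg$ to $\hat J^\top\hat J$. Therefore $\hat S=\nabla^2\hat f-\hat J^\top\hat J$ equals
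$Y-\nabla F_1\nabla F_1^\top$, up to the isometric embedding given by $U$ and $V$. So $\hat S$ is admissible, and
$\|\hat J\|^2\le\|\nabla^2\hat f\|+\|\hat S\|\le CW^{\ell-1}$. Applying $U^\top$ and $V^\top$ to the two parts of
$\nabla\hat f$ gives the gradient in Lemma~\ref{lem:grad}. Hence $\|\nabla\hat f(x)\|\ge1$ whenever $t_E=0$.

Let $\delta=\epsilon^{1/\ell}$, so that $1\le W\delta\le2$, and set $F(x)=\delta^{(\ell+1)/2}\hat F(x/\delta)$.
This scaling multiplies the $i$-th derivative of the objective by $\delta^{\ell+1-i}$. It multiplies
$\hat J^\top\hat J$ and $\hat S$ by $\delta^{\ell-1}$, and the derivative of $\hat S$ by $\delta^{\ell-2}$. This
proves~(i) for every $U$ and $V$, and shows that $\|\nabla f\|\ge\epsilon$ wherever $t_E=0$.

We choose the $d$ columns of $U$ and $V$ in the order of the chain. Once the method has named its $i$-th point,
we take the $i$-th column to be a unit vector in the appropriate factor $\real^{2d}$ that is orthogonal to the
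earlier columns and to the first $i$ points. There are fewer than $2d$ constraints, so this is possible. At the
$i$-th point, all chain coordinates from the $i$-th on then vanish. By Lemma~\ref{lem:chain}, the values of $F$
and $J$ there depend only on the first $i$ columns. The answers are thus consistent with all later choices.
Consequently $t_E=0$ at each of the first $d$ points, and $d\ge kW^{\ell+1}\ge\frac12\epsilon^{-\theta(\ell,p)}$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

We have determined the deterministic evaluation complexity of nonlinear least squares problems whose
second-order term is bounded and Lipschitz continuous in a Schatten norm. It is of order
$\epsilon^{-\theta(\ell,p)}$, with $\theta$ given by~\eqref{eq:theta}, and one LM method attains it without
knowing $\ell$, $p$ or any problem constant. For smooth inverse problems with a Gaussian prior, this replaces the
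bound $\tilde{\mathcal O}(\epsilon^{-2})$ of~\cite{BDK} by $\mathcal O(\epsilon^{-3/2})$ or
$\mathcal O(\epsilon^{-13/9})$, independently of the dimension.

The bounds count evaluations and ignore the cost of the linear algebra. We have not analyzed the local
convergence of the method or tested it numerically. The lower bound concerns deterministic methods, and its
extension to randomized methods is left open.

\end{document}
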